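# Trading $(0,\delta)$-Differential Privacy for Silence in Generalized Nash Equilibrium Seeking: An Exact Conversion for Broadcast Networks and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed generalized Nash equilibrium seeking algorithms use event triggers to save communication and random messages to obtain $(0,\delta)$-differential privacy. We show that such privacy can be converted into silence, and we determine the rate of exchange. Consider any algorithm with discrete messages or message densities whose entire transcript is $(0,\delta)$-private. Given a slotted broadcast channel and a shared random seed, a likelihood-ratio trigger reproduces the joint law of its messages and outputs exactly, in every game. Each player ever transmits with probability at most $\delta\ln(e/\delta)$, whatever the horizon and the number $N$ of players. For $K$ rounds, the smallest probability that any conversion can guarantee is $(1+o(1))K\delta(1-\delta^{1/K})$ as $\delta\to0$, uniformly in $K$. For unrestricted horizons and a transmission probability $p$ with $2\delta\ln(e/\delta)\le p\le1/4$, the best privacy level that can be guaranteed is $\Theta(\delta\ln(1/p))$. The lower bounds come from computing exact variational equilibria of monotone quadratic aggregative games, with $N\to\infty$ and decision dimension exponential in $N$.

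## I. Introduction

In demand response, vehicle charging and routing, each participant is affected by the average decision of a population that shares limited resources. The usual solution concept is the generalized Nash equilibrium (GNE) [1]. Computing it in a distributed way consumes bandwidth, and the messages can expose the players' costs [2].

Recent work addresses both problems with the same devices. Wang and Başar [3] obtained $(0,\delta)$-differential privacy from stochastic quantization, and Huo et al. [4] brought this idea to aggregative games. Zhao et al. [5], whose paper is our starting point, added coupling constraints and an event trigger. Their privacy bound is per iteration and grows logarithmically until it reaches one. Meng and Ma [6] randomized the trigger too, and gave an infinite-horizon guarantee for costs that agree near the equilibrium. Each of these works analyzes a particular algorithm.

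General structural results exist in the privacy literature. On two possible inputs, a $(0,\delta)$-private mechanism is a post-processing of one that reveals the input with probability $\delta$ [7]. This extends to interactive mechanisms [8], and randomized response is optimal for multiparty computation on bits [9]. The decomposition fails for larger input sets. For example, sending a uniform element of $\{1,\dots,M\}$ other than one's own input is $(0,\frac1{M-1})$-private, yet no message is common to all inputs. Other transformations shorten the report of each user [10], or reduce interaction among independent, identically distributed users at a cost that grows with the sum of the per-round privacy parameters [11].

We ask how much communication a $(0,\delta)$-private algorithm needs in the first place, and how much privacy is lost by removing the rest. Privacy always refers to the entire transcript. Our contributions are as follows.

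1. We convert any such algorithm with discrete messages or message densities into an event-triggered one, using a broadcast channel and a shared seed (Algorithm 1). The conversion is exact for the given players and costs, and requires no convexity, monotonicity, symmetry or prior distribution. Each player ever transmits with probability at most $\delta\ln(e/\delta)$ (Theorem 1).
2. The conversion has a parameter that trades communication against privacy. A transmission probability $p\ge2\delta\ln(e/\delta)$ is attained with privacy level $\delta+4\delta\ln(2/p)$ (Theorem 2).
3. We prove worst-case lower bounds against all algorithms, using large, high-dimensional quadratic games (Theorem 3). As $\delta\to0$, they match the transmission probability, including its leading constant, for every horizon. They match the privacy level up to a constant factor when $p\le1/4$.

Section II sets up the model, and Section III states the results. Section IV gives an example, and Section V concludes. The proofs are in Section VI.

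*Notations:* We write $x_+=\max\{x,0\}$, $\mathrm{TV}$ for total variation distance, and $\Delta(\mathcal Y)$ for the probability simplex on $\mathcal Y$. For $\gamma\in[0,1]$, let
$$\Lambda_K(\gamma)=K(1-\gamma^{1/K}),\qquad \Lambda_\infty(\gamma)=\ln(1/\gamma),\qquad \Lambda_0(\gamma)=0 .$$
The quantity $\Lambda_K(\gamma)$ is nondecreasing in $K$ and tends to $\Lambda_\infty(\gamma)$.

## II. Preliminaries and Problem Formulation

### A. Problem Formulation

There are $N\ge2$ players. Player $i$ has a private *type* $\theta_i$ in a public set $\Theta_i$ and faces the problem
$$\min_{x_i\in\Omega_i}J_i(x_i,\bar x;\theta_i)\quad\text{s.t.}\quad g(\bar x)\le0,\qquad \bar x=\frac1N\sum_{j=1}^Nx_j ,$$
where $g$ may be vector valued. A *game* is a profile $\theta\in\prod_i\Theta_i$.

A GNE is a feasible decision profile at which no player has a feasible improving deviation. A feasible $\mathbf x^*$ is a *variational GNE* if $\sum_i\langle\nabla_{x_i}J_i(\mathbf x^*),x_i-x_i^*\rangle\ge0$ for all feasible $\mathbf x$. Here the derivative includes the dependence through $\bar x$. When each cost is convex in the player's own decision, a variational GNE is a GNE [1].

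### B. Communication Model

Time is divided into slots, which the players own in cyclic order. A round consists of $N$ slots, and the horizon is $K\le\infty$ rounds. The history after slot $k$ is $h_k=(\omega,m_1,\dots,m_k)$, where $\omega$ is a shared seed independent of the types.

In slot $k$, its owner $i$ broadcasts a message $m_k\sim q_k(\cdot\mid h_{k-1},\theta_i)$. The complete history is the *transcript* $T$, with law $P_\theta$. The players then draw their outputs independently, player $i$ from a law depending on $(T,\theta_i)$. An output may be a decision or an entire primal–dual trajectory. All spaces are standard Borel, and all kernels are measurable.

Private memory and private coins are covered. The coins of different players remain independent given the history, so they can be averaged into the kernels (see [9]). An algorithm on a graph with an eavesdropper on every link is also a special case.

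**Assumption 1.** Each $q_k$ has a jointly measurable density, also denoted $q_k$, with respect to a fixed $\sigma$-finite measure.

This holds for quantized messages and for messages with Laplace or Gaussian noise. It is imposed only on the algorithm to be converted.

### C. Differential Privacy

**Definition 1.** An algorithm is *$(0,\delta)$-private* if $\mathrm{TV}(P_\theta,P_{\theta'})\le\delta$ whenever $\theta$ and $\theta'$ differ in one player's type.

**Remark 1.** If changing $\theta_i$ changes the deterministic limit of another player's decisions, then $\delta=1$, because that player's output is a post-processing of $T$. Definition 1 is therefore relevant to algorithms that stop, tolerate an error, or choose among several equilibria. For the algorithms in [3]–[5], $\delta$ is the cumulative level over the chosen horizon.

### D. Event-triggered Mechanism

A special message $\perp$ means that nothing is transmitted.

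**Definition 2.** An algorithm is *$p$-silent* if, in every game, each player ever transmits with probability at most $p$.

Silence implies privacy by a standard coupling argument.

**Lemma 1.** A $p$-silent algorithm is $(0,2p)$-private.

*Proof.* Run two games that differ only in $\theta_i$ with the same underlying random variables. The transcripts coincide unless player $i$ transmits in at least one run. ∎

Our subject is the reverse implication.

## III. Main Results

### A. Algorithm Design

Fix an algorithm $\mathcal A$ satisfying Assumption 1, arbitrary public *nominal types* $\theta_i^\circ\in\Theta_i$, and $\gamma\in[0,1]$. For a finite history $h$, let
$$f_i(h)=\prod_{k\text{ in }h\text{ owned by }i}q_k(m_k\mid h_{k-1},\theta_i).$$
Define $f_i^\circ$ in the same way with $\theta_i^\circ$, and put $\ell_i=f_i/f_i^\circ$. Given the seed, the density of $h$ under $\mathcal A$ is $\prod_if_i(h)$. Define
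$$\underline\ell_i(h)=\min\Big\{1-\gamma,\ \min_{h'\text{ prefix of }h}\ell_i(h')\Big\},\qquad a_i=f_i^\circ\,\underline\ell_i,\qquad r_i=f_i-a_i. \tag{1}$$
Prefixes include $h$ itself, and we set $a_i=0$ where $f_i^\circ=0$. Thus $r_i\ge0$. When player $i$ owns the next slot, put $R_i(h)=\int r_i(hm)\,dm$, where $hm$ is $h$ followed by $m$. All these quantities depend only on the history and on player $i$'s own type.

> **Algorithm 1: Likelihood-ratio-triggered execution of $\mathcal A$**
>
> **Initialize:** Player $i$ privately draws $U_i$ uniformly from $[0,1]$. It is *active* if $U_i>1-\gamma$ and *passive* otherwise. All players hold the virtual history $h=h_0$.
>
> **For** each slot $k$, with owner $i$:
>
> 1. If $i$ has not yet transmitted, all players draw the same proposal $m^\circ\sim q_k(\cdot\mid h,\theta_i^\circ)$ using fresh shared randomness.
> 2. If $i$ is passive and $\ell_i(hm^\circ)<U_i$, it becomes active permanently.
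> 3. If $i$ is passive, it sends nothing, and everyone sets $m=m^\circ$. Otherwise it privately draws $m$ from the density $r_i(hm)/R_i(h)$ and broadcasts it with a flag, so that even $m=\perp$ counts as a transmission.
> 4. Everyone replaces $h$ by $hm$.
>
> **Output:** Each player applies the output rule of $\mathcal A$ to the virtual transcript.

In the *send-once variant*, a player that becomes active broadcasts its type and never transmits again. Everyone then draws its messages from $r_i(hm)/R_i(h)$ using shared randomness.

**Remark 2.** Running a nominal model during silence is the idea of model-based triggering [12]. Random thresholds were used in [13] to keep the information carried by silence tractable. For one round and $\gamma=0$, Algorithm 1 is the usual maximal coupling. The running minimum in (1) is what removes the dependence on the horizon, as Section IV illustrates.

### B. Accuracy and Communication Analysis

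We use a form of the prophet inequality of Hill and Kertz [14].

**Lemma 2.** Let $X_1,\dots,X_n$ be a $[0,1]$-valued submartingale with $\mathbb EX_n\le\delta$. Then $\mathbb E(\max_tX_t-\gamma)_+\le\delta\Lambda_n(\gamma)$.

*Proof.* See Appendix A. ∎

**Theorem 1.** Let $\mathcal A$ be a $(0,\delta)$-private algorithm with $K\le\infty$ rounds that satisfies Assumption 1, where $0<\delta<1$. For Algorithm 1 and its send-once variant, the following hold in every game.

(i) The virtual transcript and all outputs have exactly the same joint law as under $\mathcal A$.

(ii) Each player ever transmits with probability at most $\gamma+\delta\Lambda_K(\gamma)$.

In particular, for $\gamma=\delta$ both versions are $\delta\ln(e/\delta)$-silent, and the send-once variant makes at most $N\delta\ln(e/\delta)$ broadcasts in expectation over the whole horizon.

*Proof.* See Appendix B. ∎

By (i), every probabilistic guarantee of $\mathcal A$ on convergence, rate, constraint violation or equilibrium selection carries over unchanged. Local variables that are functions of the type and the history are updated in real time. Variables that also depend on hidden coins are sampled after the run, as outputs.

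**Remark 3.** We count only messages that a player originates. On a sparse graph they must also be relayed. We do not count computation.

**Remark 4.** Part (i) uses no privacy assumption. Part (ii) only compares $\theta_i$ with $\theta_i^\circ$. If $\mathcal A$ is $(\epsilon,\delta)$-differentially private, the same proof with $\gamma=0$ gives the transmission bound $1-e^{-\epsilon}+e^{-\epsilon}\delta\ln(e/\delta)$.

### C. Differential Privacy Analysis

An eavesdropper on Algorithm 1 also sees who becomes active and when. Players that are active from the start are chosen independently of their types. Increasing $\gamma$ therefore reduces the need for triggers that reveal information.

**Theorem 2.** Under the conditions of Theorem 1, Algorithm 1 is $(0,\delta+4\delta\Lambda_K(\gamma))$-private. The eavesdropper may observe all shared randomness, messages and transmission times.

*Proof.* See Appendix C. ∎

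The send-once variant has the privacy level given by Lemma 1.

### D. Lower Bounds

A sequence of algorithms *solves* classes $\mathcal G_N$ of $N$-player games if its outputs form a variational GNE with probability tending to one, uniformly over $\mathcal G_N$, as $N\to\infty$.

The classes below have finite type sets, quadratic costs with a convex potential, public compact convex decision sets, and public linear coupling constraints with a Slater point. Their decision dimension is exponential in $N$.

**Theorem 3.** Let $0<\delta<1$.

(i) For every $1\le K\le\infty$, there are classes $\mathcal G_N$ solved by $(0,\delta)$-private algorithms with finite alphabets and at most $K$ rounds, such that any sequence of $p$-silent algorithms solving them has
$$p\ge\delta\Lambda_K(\delta).$$

(ii) For every $\zeta>0$, there are classes $\mathcal G_N$ solved by $(0,\delta)$-private algorithms with finite alphabets and a number of rounds independent of $N$, such that any sequence of $p$-silent, $(0,\delta')$-private algorithms solving them, with $p\in[0,1]$, has
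$$\delta'\ge\delta\ln\frac{1+\delta}{p+\delta}-\zeta .$$

The competing algorithms may use any horizon, any messages, and shared and private randomness.

*Proof.* See Appendix D. ∎

To summarize, call two algorithms *equivalent* if their outputs have the same joint law in every game. Consider all numbers of players, all classes of games, and all $(0,\delta)$-private algorithms satisfying Assumption 1.

- Let $p^*(\delta,K)$ be the infimum of the $p$ such that each of these algorithms with at most $K$ rounds has a $p$-silent equivalent.
- Let $\delta^*(\delta,p)$ be the infimum of the $\delta'$ such that each of them, with any horizon, has a $p$-silent and $(0,\delta')$-private equivalent.

**Corollary 1.** For $0<\delta<1$ and $1\le K\le\infty$,
$$\delta\Lambda_K(\delta)\le p^*(\delta,K)\le\delta+\delta\Lambda_{K-1}(\delta). \tag{2}$$
The ratio of these bounds tends to one as $\delta\to0$, uniformly in $K$. For $2\delta\ln(e/\delta)\le p\le1$,
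$$\delta\ln\frac1{2p}\le\delta^*(\delta,p)\le\delta+4\delta\ln\frac2p. \tag{3}$$

*Proof.* The lower bounds follow from Theorem 3. For the upper bound in (2), apply Theorem 1 with $\gamma=\delta^{K/(K-1)}$, taking $\gamma=0$ if $K=1$ and $\gamma=\delta$ if $K=\infty$.

The ratio in (2) is at most $(1-\delta^{1/K_0})^{-1}$ for $K\le K_0$, and at most $1+1/\Lambda_{K_0}(\delta)$ for $K\ge K_0$. Let $\delta\to0$ and then $K_0\to\infty$.

For the upper bound in (3), take $\gamma=p/2\ge\delta$. Then $\gamma+\delta\ln(1/\gamma)\le p$, and Theorems 1 and 2 apply. ∎

## IV. Example

Suppose a player applies the unbiased stochastic quantizer with levels $\{0,1\}$ to the value $(1+\theta_i)/2$ in each of $K$ rounds. Let $0\le\theta_i\le\delta/\sqrt K$, $\delta\le1/2$ and $\theta_i^\circ=0$. The Kullback–Leibler divergence between two types is at most $4\delta^2/(3K)$ per round. By Pinsker's inequality, the transcript is $(0,\delta)$-private.

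A memoryless trigger would maximally couple each true bit with a nominal bit, and transmit when they differ. For the largest type, it ever transmits with probability
$$1-\big(1-\tfrac{\delta}{2\sqrt K}\big)^K\ge1-e^{-\delta\sqrt K/2}.$$
For $\delta=0.01$ and $K=10^6$, this exceeds $0.99$. Algorithm 1 with $\gamma=\delta$ generates the same law of bits and ever transmits with probability below $0.057$.

Table I evaluates (2) for $\delta=10^{-3}$, rounding outward.

**Table I.** Bounds on $p^*(\delta,K)/\delta$

| $K$ | 1 | 2 | 10 | $\infty$ |
|---|---|---|---|---|
| Lower bound | 0.99 | 1.93 | 4.98 | 6.90 |
| Upper bound | 1.00 | 2.00 | 5.83 | 7.91 |

## V. Conclusion

On a broadcast channel with a shared seed, a $(0,\delta)$-private GNE seeking algorithm satisfying Assumption 1 can be executed exactly while each player stays silent forever with probability at least $1-\delta\ln(e/\delta)$. The logarithm is necessary in the worst case, and over the range in Corollary 1 reducing participation has a logarithmic price in privacy. It remains open to close the additive gap in (2) and the constant-factor gap in (3), and to find the rates for games of fixed dimension.

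## VI. Appendix

### A. Proof of Lemma 2

By continuity, assume $\gamma>0$. Let $M_t=\max\{\gamma,X_1,\dots,X_t\}$ and $\pi_t=1-M_{t-1}/M_t\ge0$. Then $M_t-M_{t-1}=\pi_tX_t$. Since $\pi_t$ is known at time $t$, we have $\mathbb E[\pi_tX_t]\le\mathbb E[\pi_tX_n]$.

Moreover, $\prod_t(1-\pi_t)=\gamma/M_n\ge\gamma$. The arithmetic–geometric mean inequality gives $\sum_t\pi_t\le\Lambda_n(\gamma)$. Hence $\mathbb E[M_n-\gamma]\le\Lambda_n(\gamma)\,\mathbb EX_n\le\delta\Lambda_n(\gamma)$. ∎

### B. Proof of Theorem 1

*Part (i).* Consider the joint density of the virtual history $h$, the players' statuses, and the thresholds of the passive players. We claim that it is a product in which player $i$ contributes
$$f_i^\circ(h)\,\mathbf 1\{U_i\le\underline\ell_i(h)\}\ \text{ if passive},\qquad r_i(h)\ \text{ if active}. \tag{4}$$
The passive factor integrates over $U_i$ to $a_i(h)$. Initially the factors are $\mathbf 1\{U_i\le1-\gamma\}$ and $\gamma$, as claimed.

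A slot changes only the factor of its owner $i$. Proposing and accepting $m$ multiplies the passive factor by $q_k(m\mid h,\theta_i^\circ)\mathbf 1\{U_i\le\ell_i(hm)\}$. This gives the passive factor at $hm$.

The total weight of rejection is $a_i(h)-\int a_i(hm)\,dm$. After step 2, the weight of being active is therefore
$$r_i(h)+a_i(h)-\int a_i(hm)\,dm=\int\big(f_i(hm)-a_i(hm)\big)\,dm=R_i(h).$$
In particular, an active player meets $R_i(h)=0$ with probability zero. Step 3 turns this weight into $r_i(hm)$, which proves (4).

Summing over statuses gives $\prod_i(a_i+r_i)=\prod_if_i$. Every finite history has the correct law, and so does the whole transcript. The output kernels are unchanged, so (i) follows. The send-once variant has the same transition probabilities.

*Part (ii).* Fix a finite $n\le K$. Let $\nu$ be the transcript law of $\mathcal A$ with $\theta_i$ replaced by $\theta_i^\circ$. Let $L_t$ be the value of $\ell_i$ after round $t$, and put $X_t=(1-L_t)_+$.

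Under $\nu$, the likelihood ratio $L_t$ is a nonnegative supermartingale. Hence $X_t$ is a $[0,1]$-valued submartingale, and privacy gives
$$\mathbb E_\nu X_n=\int(f_i^\circ-f_i)_+\prod_{j\ne i}f_j\le\delta .$$
Here and below, integrals over histories include the seed of $\mathcal A$.

By (4), player $i$ is passive after $n$ rounds with probability $\int a_i\prod_{j\ne i}f_j=\mathbb E_\nu\underline\ell_i$. Call the player *late* if it starts passive and becomes active. Lemma 2 yields
$$\mathbb P(\text{late by round }n)=1-\gamma-\mathbb E_\nu\underline\ell_i=\mathbb E_\nu\big(\max_{t\le n}X_t-\gamma\big)_+\le\delta\Lambda_K(\gamma). \tag{5}$$
Add the probability $\gamma$ of starting active and let $n\uparrow K$. ∎

For Remark 4, use $X_t=(1-e^\epsilon L_t)_+$ instead. It is again a submartingale with mean at most $\delta$, so Lemma 2 at level $\delta$ gives $\mathbb E_\nu\max_tX_t\le\delta\ln(e/\delta)$. The bound follows from $1-L_t\le1-e^{-\epsilon}+e^{-\epsilon}X_t$.

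### C. Proof of Theorem 2

It suffices to treat a finite number of rounds, since the distance between infinite transcripts is the limit of the distances between their prefixes.

Give the eavesdropper the virtual history and a *record* for each player. The record says whether the player is passive, initially active, or late. In the last case it also gives the triggering slot and the rejected proposal. These data determine the physical messages. Given them, the remaining shared randomness has a law that does not depend on the types. It is thus enough to compare the laws of these data.

As in (4), their density is a product over players, and integrating out the record of player $j$ gives $f_j$. Fix player $i$, omit its index, and write $\langle F\rangle=\int F\prod_{j\ne i}f_j$.

Let $r^0\le r$ be the factor for the record "initially active", and let $w=(1-\gamma)f^\circ-a\ge0$. Both $\langle r-r^0\rangle$ and $\langle w\rangle$ equal the probability that player $i$ is late. By (5), they are at most $\lambda=\delta\Lambda_K(\gamma)$.

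Let primes refer to another type $\theta_i'$. Separating the three kinds of record gives
$$\mathrm{TV}\le\langle r-r^0\rangle+\langle(a-a')_+\rangle+\langle(r^0-r^{0\prime})_+\rangle .$$
We have $a-a'=w'-w\le w'$ and
$$r^0-r^{0\prime}\le(r-r')+(r'-r^{0\prime})\le(f-f')_++w+(r'-r^{0\prime}).$$
Since $\langle(f-f')_+\rangle\le\delta$, we obtain $\mathrm{TV}\le\lambda+\lambda+(\delta+2\lambda)$. ∎

### D. Proof of Theorem 3

The construction places independent private labels on a tree, as in pointer-jumping problems [11]. Revising an early choice leads to fresh labels for all players. We show that this prevents one transmission from being useful at several depths.

**Step 1: The games.** Fix a finite $K$ and a rational $s\in(0,1)$ with $b:=s^K\le\delta/(1+\delta)$. Choose $H\subset\mathbb Z_Q$ with $|H|=sQ$, and set
$$\delta_0=\frac b{1-b}\le\delta,\qquad c_t=\frac{s^t-b}{1-b}\quad(0\le t\le K).$$
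Then $c_0=1$ and
$$sc_t-c_{t+1}=(1-s)\delta_0. \tag{6}$$

A *node* of depth $t\le K$ is a sequence $v=(z^1,\dots,z^t)$ with $z^j\in\mathbb Z_Q^N$. Write $v_j$ for its prefix of depth $j$. Let $\mathcal Y$ be the set of leaves, that is, nodes of depth $K$. A type is a map from the internal nodes to $\mathbb Z_Q$. Define
$$\chi_{i,v}(\theta_i)=\prod_{j=1}^t\mathbf 1\{z_i^j-\theta_i(v_{j-1})\in H\}.$$

Player $i$ chooses $x_i=(u_i,e_i)\in\Delta(\mathcal Y)\times[0,1]^K$. Let $(W_iu)_t=\sum_yu(y)\chi_{i,y_t}(\theta_i)$. The costs and coupling constraints are
$$J_i=\tfrac12\|u_i-\bar u\|^2+\tfrac12\|e_i-W_iu_i\|^2,\qquad \bar e_t\le c_t+N^{-1/3}\quad(1\le t\le K).$$
Small positive $e_i$ give a Slater point. The game has the convex potential
$$\Phi=\frac{N-1}{2N}\sum_i\|u_i-\bar u\|^2+\frac12\sum_i\|e_i-W_iu_i\|^2 ,$$
so its variational GNEs are the feasible minimizers of $\Phi$. Let $\mathcal G_N$ consist of all type profiles.

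**Step 2: A private algorithm.** The players construct a leaf $y$ in $K$ rounds. In round $t$, player $i$ announces $z_i^t$ with probability
$$\frac1Q\cdot\frac{1-s^{K-t}\chi_{i,y_t}(\theta_i)}{1-s^{K-t+1}\chi_{i,y_{t-1}}(\theta_i)} .$$
This depends only on $\theta_i$, $y_{t-1}$ and $z_i^t$, and it sums to one over $z_i^t$. The product over rounds is $Q^{-K}(1-\chi_{i,y}(\theta_i))/(1-b)$.

Let $\nu$ be the law of $y$ when player $i$ announces uniform symbols instead. For every $\theta_i$, the true law is $\nu$ conditioned on the event $\chi_{i,y}(\theta_i)=0$, which has $\nu$-probability $1-b$. Two such laws are at distance at most $b/(1-b)\le\delta$. The algorithm is therefore $(0,\delta)$-private.

Given the past, the indicators $\chi_{i,y_t}$ are independent across players, and their transition probabilities depend only on $t$ and $\chi_{i,y_{t-1}}$. They thus form independent Markov chains, with means $s^t(1-s^{K-t})/(1-b)=c_t$.

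Each player outputs the point mass at $y$ as $u_i$, together with $e_i=W_iu_i$. Then $\Phi=0$. By Hoeffding's inequality, the constraints hold with probability at least $1-Ke^{-2N^{1/3}}$. So these algorithms solve $\mathcal G_N$.

If $u$ is the law of $y$, then $(W_iu)_t=c_t$ for every $i$. Hence every game has a feasible zero of $\Phi$. It follows that at every variational GNE all $u_i$ coincide and $e_i=W_iu_i$.

**Step 3: Preparing an arbitrary algorithm.** Take any sequence of $p$-silent algorithms solving $\mathcal G_N$, and draw the types independently and uniformly. Let player 1 draw a leaf $y$ from its output $u_1$. By Step 2,
$$\mathbb E\Big[\frac1N\sum_i\chi_{i,y_t}(\theta_i)\Big]\le c_t+o(1). \tag{7}$$

We may assume a finite horizon. Indeed, $\mathcal Y$ is finite, so martingale convergence shows that the law of $y$ given $(h_k,\theta_1)$ converges in mean to its law given $(T,\theta_1)$. Stopping at a large $k$ and drawing $y$ from the former law preserves (7).

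Append one slot in which player 1 transmits $y$. These changes preserve the silence and privacy guarantees of every player $i\neq1$.

Let $\mathcal F_k$ contain $h_k$ and the types of all players who have transmitted by slot $k$. Call the other players *silent at $k$*. For a silent player $i$, let $\sigma_{i,k}(\cdot)\in[0,1]$ be the product of its probabilities of sending $\perp$ so far, as a function of its type. Let $\alpha_{i,k}$ be the uniform mean of $\sigma_{i,k}$.

By Bayes' rule and induction on $k$, the types of the silent players are independent given $\mathcal F_k$, with laws $\mu_{i,k}$ proportional to $\sigma_{i,k}$. These laws are functions of the history alone.

Fix $\eta\in(0,1)$. The process $\mathbf 1\{i\text{ silent at }k\}/\alpha_{i,k}$, set to zero after transmission, is a nonnegative supermartingale starting at one. Let $Z$ be the number of players that are ever silent with $\alpha_{i,k}<\eta$. The maximal inequality gives $\mathbb EZ\le\eta N$.

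**Step 4: Silence is informative about few nodes.** For an internal node $v$ and $z\in\mathbb Z_Q$, define
$$D_{i,v,z}(\theta_i)=\chi_{i,v}(\theta_i)\big(s-\mathbf 1\{z-\theta_i(v)\in H\}\big),\qquad G_{i,k}(v)=\max_z\int D_{i,v,z}\,d\mu_{i,k}.$$
We have $-(1-s)\chi_{i,v}\le D_{i,v,z}\le s$ and $\sum_zD_{i,v,z}=0$. Hence $0\le G_{i,k}(v)\le s$, and $G_{i,0}(v)=0$.

For fixed $i$ and $z$, the functions $D_{i,v,z}$ have norm at most one and are orthogonal under the uniform law. To see orthogonality, take two distinct nodes and average first over the label of one with maximal depth. Since $\|\sigma_{i,k}\|^2\le\alpha_{i,k}$, Bessel's inequality gives
$$\sum_vG_{i,k}(v)^2\le Q/\alpha_{i,k}. \tag{8}$$

Say that player $i$ *touches* $v$ at time $k$ if it is silent, $\alpha_{i,k}\ge\eta$, and $G_{i,k}(v)\ge2\eta$. We bound the number of nodes that it ever touches.

Cover $[\eta,1]$ by $n_\eta$ intervals whose lower endpoint is at least $1-\eta$ times their upper endpoint. Let $k$ be the first time that $\alpha_{i,k}$ lies in a given interval, and let $k'$ be a later such time. Since $\sigma_{i,k'}\le\sigma_{i,k}$, we have $\mathrm{TV}(\mu_{i,k},\mu_{i,k'})\le\eta$. A node touched at $k'$ therefore has $G_{i,k}(v)\ge\eta$. By (8), each player touches at most $n_\eta Q/\eta^3$ nodes in total.

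*Mark* an internal node as soon as at least $\eta N$ players have touched it. Mark the leaf $y$ in the last slot. Let $\tau(v)$ be the first time at which $v$ or a descendant is marked, with $\tau(\text{root})=0$ and $\tau(v)=\infty$ if there is no such time. These are stopping times determined by the transcript. At most
$$C_\eta=(K+1)(1+n_\eta Q/\eta^4)$$
of them are finite, and $C_\eta$ does not depend on $N$.

Let $G_k(v)$ be the sum of $G_{i,k}(v)$ over the silent players. In each slot, at most one new player touches $v$. So at most $\eta N+1$ players have touched $v$ by time $\tau(v)$, and
$$G_{\tau(v)}(v)\le3\eta N+1+Z\qquad\text{if }\tau(v)<\infty. \tag{9}$$

**Step 5: Further information costs transmissions.** Fix an internal node $v$. Put $Y_{i,k}=G_{i,k}(v)$ while player $i$ is silent, and $Y_{i,k}=-(1-s)\chi_{i,v}(\theta_i)$ afterward.

Suppose a silent player with current law $\mu$ transmits in the next slot with probability $\pi(\theta_i)$. The conditional mean of its next value is
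$$\max_z\int D_{i,v,z}(1-\pi)\,d\mu-(1-s)\int\chi_{i,v}\,\pi\,d\mu\le\max_z\int D_{i,v,z}\,d\mu .$$
Thus $Y_{i,k}$ is a supermartingale.

Since $s-Y_{i,k}$ is a $[0,1]$-valued submartingale, the conditional variance of each step is at most the expected increase of $(s-Y_{i,k})^2$. From any stopping time onward, these variances therefore have conditional expected sum at most one. Only one player moves per slot, so the martingale part of $Y_k=\sum_iY_{i,k}$ has conditional variance at most $N$. On $\{\tau(v)<\infty\}$, Doob's inequality shows that
$$\Gamma(v)=\max_{k\ge\tau(v)}\big(Y_k-Y_{\tau(v)}\big)\quad\text{satisfies}\quad\mathbb E[\Gamma(v)^2\mid\mathcal F_{\tau(v)}]\le4N .$$

For a child $v'=(v,z)$ with $z\in\mathbb Z_Q^N$ and $\tau(v')<\infty$, define
$$\Gamma'(v')=\sum_{i\text{ silent at }\tau(v')}\Big(D_{i,v,z_i}(\theta_i)-\int D_{i,v,z_i}\,d\mu_{i,\tau(v')}\Big).$$
Conditional independence gives $\mathbb E[\Gamma'(v')^2\mid\mathcal F_{\tau(v')}]\le N$.

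Let $\mathcal E^2$ be the sum of all these squares $\Gamma^2$ and $\Gamma'^2$ over nodes with finite $\tau$. By Step 4, $\mathbb E\mathcal E^2\le5NC_\eta$.

**Step 6: Accounting along the output path.** Let $\tau_t=\tau(y_t)$, so that $0=\tau_0\le\dots\le\tau_K<\infty$. Let $\mathcal S_t$ be the set of players silent at $\tau_t$, and put
$$A_t=\frac1N\sum_{i\in\mathcal S_t}\chi_{i,y_t}(\theta_i),\qquad \rho_t=\frac1N\sum_{i\in\mathcal S_t\setminus\mathcal S_{t+1}}\chi_{i,y_t}(\theta_i).$$
If $y_{t+1}=(y_t,z)$, then $s\chi_{i,y_t}-\chi_{i,y_{t+1}}=D_{i,y_t,z_i}$. Using first $\Gamma'(y_{t+1})$ and then $\Gamma(y_t)$, we obtain
$$\begin{aligned}
N(sA_t-A_{t+1})&=sN\rho_t+\sum_{i\in\mathcal S_{t+1}}D_{i,y_t,z_i}(\theta_i)\\
&\le sN\rho_t+G_{\tau_{t+1}}(y_t)+\mathcal E\\
&\le N\rho_t+G_{\tau_t}(y_t)+2\mathcal E .
\end{aligned}$$
Together with (9), this gives
$$\mathbb E\rho_t\ge s\,\mathbb EA_t-\mathbb EA_{t+1}-4\eta-o(1).$$

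Take weights $\kappa_0,\dots,\kappa_{K-1}\in[0,1]$ with $\kappa_{t-1}\ge s\kappa_t$. In $\sum_t\kappa_t(sA_t-A_{t+1})$, each of $A_1,\dots,A_K$ has a nonpositive coefficient. Also $A_0=c_0$, and $\mathbb EA_t\le c_t+o(1)$ by (7). Hence (6) gives
$$\sum_{t=0}^{K-1}\kappa_t\,\mathbb E\rho_t\ge(1-s)\delta_0\sum_{t=0}^{K-1}\kappa_t-4K\eta-o(1). \tag{10}$$

**Step 7: Part (i).** The sets $\mathcal S_t\setminus\mathcal S_{t+1}$ are disjoint sets of players who transmit. Thus $\sum_t\mathbb E\rho_t\le p+1/N$. Use (10) with $\kappa_t=1$, and let $N\to\infty$ and then $\eta\to0$. We get
$$p\ge K(1-s)\delta_0 .$$
As $s\uparrow(\delta/(1+\delta))^{1/K}$, the right side tends to $\delta\Lambda_K(\delta/(1+\delta))$, which exceeds $\delta\Lambda_K(\delta)$. A suitable rational $s$ therefore proves (i) for finite $K$. For an infinite horizon, use a finite $K$ with $\Lambda_K(\delta/(1+\delta))>\ln(1/\delta)$.

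**Step 8: Part (ii).** Suppose the algorithms are also $(0,\delta')$-private. Set $\xi=\delta/(p+\delta)\in[b,1]$ and $\kappa_t=\min\{1,\xi s^{-t}\}$. These weights are admissible in (10). For $i\ne1$ and a type $\vartheta$, define
$$\Xi_i(T,\vartheta)=\sum_t\kappa_t\,\mathbf 1\{i\in\mathcal S_t\setminus\mathcal S_{t+1}\}\,\chi_{i,y_t}(\vartheta)\in[0,1].$$
The sets $\mathcal S_t$ and the leaf $y$ are functions of $T$. By privacy, generating $T$ from an independent copy of player $i$'s type changes $\mathbb E\,\Xi_i(T,\theta_i)$ by at most $\delta'$.

After this replacement, $\theta_i$ is independent of $T$, so $\chi_{i,y_t}(\theta_i)$ has conditional mean $s^t$. Since $\kappa_ts^t\le\xi$, the expectation is then at most $\xi p$. Averaging over players gives
$$\sum_t\kappa_t\,\mathbb E\rho_t\le\delta'+\xi p+1/N. \tag{11}$$

Let $\varphi(x)=\min\{1/x,\xi/x^2\}$. On $[s^{t+1},s^t]$ we have $\varphi(x)\le s^{-2}\varphi(s^t)$. With $\Lambda=\ln\frac{1+\delta}{p+\delta}$, it follows that
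$$(1-s)\sum_t\kappa_t=\sum_t(s^t-s^{t+1})\varphi(s^t)\ge s^2\int_b^1\varphi(x)\,dx=s^2\Big(\ln\frac\xi b+1-\xi\Big)\ge s^2(\Lambda+1-\xi).$$

Combine this with (10) and (11), and let $N\to\infty$ and then $\eta\to0$. Since $\xi p=\delta(1-\xi)$ and $\Lambda\le\ln(1+1/\delta)$,
$$\delta'\ge s^2\delta_0(\Lambda+1-\xi)-\delta(1-\xi)\ge\delta\Lambda-(\delta-s^2\delta_0)\big(1+\ln(1+1/\delta)\big).$$
Finally, take $K$ large and $s$ rational with $s^K$ just below $\delta/(1+\delta)$. Then $s^2\delta_0$ is arbitrarily close to $\delta$, so the last term is at most $\zeta$, uniformly in $p$. ∎
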